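# UNIVERSALLY CONSISTENT RANDOMIZED ALLOCATION WHEN COVARIATES RESPOND TO THE ARMS PULLED

Claude

*Autonomous unpublished manuscript*

We consider a bandit problem with covariates in which each pull may change all later covariates and rewards. The effect passes through a hidden state in an arbitrary measurable space. The state space, the dynamics and the rewards are unknown, and the system is never reset. We construct a single randomized allocation rule that is strongly consistent for every stable system without traps: its lower long-run average reward is almost surely the largest available to a player who knows the system. No smoothness, identifiability or parametric structure is assumed. For irreducible systems with a drift condition and locally bounded transition densities, the average reward converges almost surely to the limit of the optimal finite-horizon averages. For stable systems with discrete observations, we give a necessary and sufficient condition for the rule to be consistent.

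*Key words and phrases.* Multi-armed bandits, randomized allocation, design of covariates, universal consistency, partially observed Markov decision process.

## 1. Introduction

Bandit problems with covariates go back to Woodroofe (1979). Yang and Zhu (2002) gave the first nonparametric treatment. For independent covariates and continuous mean rewards, they showed that a randomized rule almost surely earns as much, asymptotically, as a player who knows the reward functions. Rates of convergence and adaptation were later studied by Perchet and Rigollet (2013), Hu, Kallus and Mao (2022) and Gur, Momeni and Wager (2022), among others. Blanchard, Hanneke and Jaillet (2023) removed continuity and determined which covariate processes admit a rule that is consistent for all reward distributions. This gave bandit problems a counterpart of Stone's (1977) theorem on universal consistency.

In all of this work the covariates are generated without regard to the player's actions. Yang and Zhu (2002) close by asking about experiments in which the player also influences the sampling of covariates. Such influence is often unintended: a treatment changes a patient's condition, and the condition is only partly measured. The arm with the largest current mean may then be a poor choice. An optimal rule may need the whole past, and the model may not be identifiable.

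Consistency in such problems is known under restrictions of three kinds. The system may be finite, as in the connected finite-state models of Even-Dar, Kakade and Mansour (2005) and the finite-order models of Farias, Moallemi, Van Roy and Weissman (2010). It may be regular, with Hölder transitions and an observed state [Ortner and Ryabko (2012)], or with continuity and filter stability conditions [see Kara and Yüksel (2024)]. Or it may belong to a known countable list [Ryabko and Hutter (2008), Leike (2016)]. Ryabko and Hutter leave open the problem of finding necessary and sufficient conditions that do not rely on countability.

We show that for stable systems none of these restrictions is needed. The main result is an amplification principle. If a player who knows the system can earn a given long-run reward *with some positive probability* from each state, then one fixed rule, which knows nothing about the system, earns it *with probability one*. The rule does not estimate the system. It sets reward targets, abandons any plan that falls behind its target, and learns which plans last longest.

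Section 2 formulates the problem, Section 3 describes the rule and Section 4 gives examples. The main theorem is proved in Section 5. Sections 6 and 7 sharpen it for systems with transition densities and with discrete observations, respectively. Section 8 concludes, and the Appendix contains four supporting lemmas.

## 2. Problem setup

The set of arms is finite or countable. A *system* consists of a measurable state space $\mathcal S$, an initial law $\nu$, a measurable map $x:\mathcal S\to R^d$ and a probability kernel $Q$. At time $j$ the system is in state $S_j$, with $S_1\sim\nu$. The player sees the covariate $X_j=x(S_j)$ and pulls an arm $I_j$. Given the whole past, the real reward $Y_j$ and the next state have law

$$(Y_j,S_{j+1})\sim Q(S_j,I_j;\,\cdot\,).$$

The player sees $Y_j$ but not the state. Measurement noise in the covariate can be included in the state.

An *allocation rule* is a sequence of measurable decisions

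$$I_j=\delta_j(U,X_1,Y_1,\dots,X_{j-1},Y_{j-1},X_j),$$

where the independent uniform variable $U$ supplies all randomization. The phrase "every rule" includes rules designed with full knowledge of the system. We write $P_s^\delta$ for probability under $\delta$ when $S_1=s$. Unless another start is specified, the initial law is $\nu$. Put $\bar Y_n=n^{-1}\sum_{j\le n}Y_j$.

*Random play* means pulling arms independently from a fixed distribution that charges every arm. A *geometric* variable takes the value $t\ge1$ with probability $2^{-t}$. Let $\mu$ be the law of $S_\tau$ under random play, where $\tau$ is an independent geometric variable. Then $\nu\ll\mu$. Also, if $\mu(B)=0$, then $Q(s,i;R\times B)=0$ for all $i$ and $\mu$-almost all $s$. By induction,

$$\text{under every rule, the law of each }S_j\text{ is absolutely continuous with respect to }\mu. \tag{1}$$

DEFINITION. A rule $\delta$ is *strongly consistent* for a system if there is a constant $V$ such that $\liminf_n\bar Y_n=V$ a.s. under $\delta$, and $\liminf_n\bar Y_n\le V$ a.s. under every rule.

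The only possible value of this constant is

$$V=\sup\{v:\ P^\rho(\liminf\nolimits_n\bar Y_n>v)>0\text{ for some rule }\rho\}, \tag{2}$$

and we use (2) as the definition of $V$ from now on.

REMARK 1. Suppose the covariates are i.i.d. and unaffected by the arms, and the rewards have bounded means $f_i(x)$ and bounded variances. Then $V=E\sup_if_i(X_1)$, and every rule has $\limsup\bar Y_n\le V$ a.s. For $V>0$, the definition is therefore the ratio criterion of Yang and Zhu (2002).

REMARK 2. Any dependence on the past can be written as a system, by taking the history as the state. The assumptions below depend on the choice of state, but strong consistency does not. It suffices that *some* representation satisfies them, and the player need not know which.

The setting differs from earlier work on universal consistency with covariates in three ways: (1) the arms affect later covariates; (2) the covariate need not determine the reward distribution; and (3) the benchmark is the best history-dependent rule, evaluated on the trajectory that it would itself produce.

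## 3. Proposed strategy

The strategy has two levels. The lower level pursues a given reward target, and the upper level chooses among targets. Both use the same selection device. Write $[y]_M=\max\{-M,\min(y,M)\}$ and $c_k=k^{1/4}$.

*The selector.* In each round the selector draws a positive integer and receives a payoff. The rounds are grouped into stages. Stage $k$ consists of $k$ runs of $k^2$ rounds each, and its payoffs lie in $[-c_k,c_k]$. At the start of a run, set $\Lambda_1=\dots=\Lambda_k=0$. In each round, draw $J\in\{1,\dots,k\}$ with probabilities

$$p_m\propto\exp(-\eta_k\Lambda_m),\qquad \eta_k=(2k^{-3}\log k)^{1/2}.$$

On receiving the payoff $G$, add $(c_k-G)/(2c_kp_J)$ to $\Lambda_J$. This is the Exp3 method of Auer, Cesa-Bianchi, Freund and Schapire (2002), restarted on a growing list as in Blanchard, Hanneke and Jaillet (2023).

*Plans.* Call a function on a Euclidean space *simple* if it takes finitely many values, each on a set in the algebra generated by rectangles with rational endpoints. A *plan* of length $L$ is a nonrandomized rule for $L$ pulls whose decisions are simple functions of the observations. There are countably many plans, and we fix an enumeration.

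*Target rules.* A *target* is a pair $(b,M)$, with $b$ rational and $M$ a positive integer. The rule $\delta_{b,M}$ has its own selector and makes one *trial* per round. In a trial, the selector names a plan and an independent geometric tolerance $C$ is drawn. The plan is started at the current covariate. It is followed until it ends, or until the sum of $[Y_j]_M-b$ over the trial falls below $-C$. If the trial lasted $D$ pulls and the selector is in stage $k$, the payoff is $\min(D,c_k)$.

Enumerate the target rules as $\delta^{(1)},\delta^{(2)},\dots$. The proposed rule $\delta^*$ uses a further selector, as follows.

STEP 1. Initialize. Use random play for $\tau-1$ pulls, where $\tau$ is geometric.

STEP 2. Choose a target. Let the selector, currently in stage $k$, draw an index $J$.

STEP 3. Choose a duration. Draw $T$ uniformly from $\{1,\dots,k\}$, independently of everything else.

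STEP 4. Play. Run a fresh copy of $\delta^{(J)}$ for $T$ pulls, starting at the current covariate. Call these pulls a *period*.

STEP 5. Update. Give the selector the payoff $k^{-1}\sum[Y_j]_{c_k}$, summed over the period, and return to Step 2.

A trial can fall short of its target only by about $C$ in total, however long it lasts. A target is therefore met if trials are rare, which is why the lower selector is paid for duration. The randomization in Step 3 prevents the periods from systematically starting in unusual states.

Keeping a choice until it disappoints is an old idea [Robbins (1952), Berry, Chen, Zame, Heath and Shepp (1997)], and Ryabko and Hutter (2008) use reward shortfalls to test candidate environments. Following experts for increasingly long periods in a reactive environment is due to de Farias and Megiddo (2006). The new step is to learn the lifetimes of plans. This lets a countable list of plans compete with all informed rules, including rules that succeed only rarely.

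## 4. Examples of systems

4.1. *Design of covariates.* An arm specifies a treatment for the present subject and one of finitely many sampling schemes for the next. Scheme $e$ produces a covariate with unknown law $P_e$. The reward has an arbitrary distribution depending on the covariate and the arm, with uniformly bounded second moment. The state is the covariate. With one scheme, this is the model of Yang and Zhu (2002) with error laws that do not vary in time.

4.2. *Hidden nonlinear dynamics.* The state is Euclidean, $S_1$ has moments of all orders, and

$$S_{j+1}=F(S_j,I_j)+\zeta_j,\qquad X_j=x(S_j),\qquad Y_j=f_{I_j}(S_j)+\varepsilon_j .$$

Here $(\zeta_j)$ and $(\varepsilon_j)$ are independent i.i.d. sequences, the first standard normal and the second with finite variance. Assume that $\|F(s,i)\|\le\gamma_0\|s\|+K_0$ with $\gamma_0<1$, and that the $f_i$ have a common polynomial bound. Otherwise $F$, $x$ and the $f_i$ are arbitrary measurable functions. The dimension of the state is unknown.

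4.3. *Carry-over effects.* Let $(\xi_j)$ be stationary and ergodic. The covariate is a function of $\xi_j$ and the preceding $m$ arms. The reward is a bounded function of these and the current arm. The state consists of the preceding $m$ arms, initially a fixed word, and the sequence $(\xi_j,\xi_{j+1},\dots)$. In general this system has no transition density, and $(\xi_j)$ need not be mixing.

## 5. Consistency of the proposed strategy

For measurable $B\subset\mathcal S$, define the upper frequency

$$\operatorname{fr}(B)=\limsup_n\frac1n\sum_{j=1}^n1\{S_j\in B\}.$$

ASSUMPTION A (Stability). Under every rule, and for every sequence of measurable sets $B_k\downarrow\emptyset$, we have $\operatorname{fr}(B_k)\to0$ a.s.

ASSUMPTION B (Moments). There are a measurable $w:\mathcal S\to[1,\infty)$ and constants $0\le\gamma<1$ and $K<\infty$ such that $Ew(S_1)^2<\infty$ and, for all $s$ and $i$,

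$$E(Y_j^2\mid S_j=s,I_j=i)\le w(s),\qquad E(w(S_{j+1})^2\mid S_j=s,I_j=i)\le\gamma^2w(s)^2+K^2 .$$

ASSUMPTION C (No traps). If $\nu(B)>0$, then from $\mu$-almost every state, random play visits $B$ with positive probability.

Assumption A is Condition 1 of Hanneke (2021), applied to the controlled hidden state. On a countable space it says that the empirical distributions of the state are a.s. tight. Assumption B holds with constant $w$ whenever the rewards have uniformly bounded conditional second moments. We write $\kappa=K/(1-\gamma)$.

THEOREM 1. *Suppose Assumptions A and B hold.*

(i) *For any rule $\rho$ and any real $v$, let*

$$\mathcal G=\{s:\ P_s^\rho(\liminf\nolimits_n\bar Y_n>v)>0\}.$$

*Under $\delta^*$, almost surely, either $\liminf_n\bar Y_n\ge v$ or $S_j\notin\mathcal G$ for some $j$.*

(ii) *If Assumption C also holds, then $\delta^*$ is strongly consistent.*

The success probability of $\rho$ in (i) need not be bounded away from zero, and no rate is required in its lower limit.

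Example 4.3 satisfies all three assumptions. Given $B_k\downarrow\emptyset$, let $B_k'$ be the union of the sections of $B_k$ over the words of length $m$, and suppose there are finitely many arms. Then $B_k'\downarrow\emptyset$, and the ergodic theorem gives $\operatorname{fr}(B_k)\le P((\xi_j)_{j\ge1}\in B_k')\to0$. Assumption B is immediate. For Assumption C, the shifted sequence enters any set of positive probability infinitely often, and the initial word can be pulled just before such a time. The other two examples are treated in Section 6.

The proof of Theorem 1 rests on two propositions. Fix a target $(b,M)$ and an independent geometric variable $C$. Say that a rule *survives $L$ pulls* if

$$\sum_{j=1}^t([Y_j]_M-b)\ge-C\qquad\text{for all }t\le L.$$

Call the target *sustainable* if there are rules $\rho_1,\rho_2,\dots$ such that

$$p(s):=\inf_LP_s^{\rho_L}(\text{survive }L\text{ pulls})>0\qquad\text{for every }s. \tag{3}$$

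PROPOSITION 1. *Suppose Assumption A holds and $(b,M)$ is sustainable. Then for $\mu$-almost every $s$, the rule $\delta_{b,M}$ started at $s$ satisfies*

$$\liminf_n\frac1n\sum_{j=1}^n[Y_j]_M\ge b\qquad\text{a.s.}$$

PROOF. It suffices to prove the inequality when the initial law is $\mu$. Assumption A remains valid for this law, because a rule preceded by $\tau-1$ random pulls is again a rule, and finitely many pulls do not affect frequencies.

Let $N=N(n)$ be the number of trials begun by time $n$. Then $N\le n$ and $N\to\infty$. Let $Z_r$ be the state at the start of trial $r$, and $C_r$ its tolerance. The running sum in that trial never falls below $-C_r-M-|b|$. Hence

$$\sum_{j=1}^n([Y_j]_M-b)\ge-\sum_{r=1}^N(C_r+M+|b|).$$

Since $N^{-1}\sum_{r\le N}C_r\to2$ a.s., it is enough to show that $N/n\to0$ a.s.

Fix $L$ and $\epsilon>0$. Apply Lemma 3 in Section A.3 to the rule $\rho_L$ and to the state sequence generated by $\delta_{b,M}$. We obtain finitely many plans $m$ of length $L$, probability weights $\pi_m$, and a function $e:\mathcal S\to[0,1]$ such that

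$$E\limsup_n\frac1n\sum_{j=1}^ne(S_j)\le\epsilon \tag{4}$$

and the mixture of these plans, started at $s$, survives $L$ pulls with probability at least $p(s)-e(s)$. Let $d_m(s)$ be the expected duration of a trial of plan $m$ started at $s$. Then

$$\sum_m\pi_md_m(s)\ge L\,(p(s)-e(s)). \tag{5}$$

Once $k\ge m$ and $c_k\ge L$, the conditional mean payoff for choosing plan $m$ in trial $r$ is $d_m(Z_r)$. The first $N-1$ trials are complete by time $n$, so their payoffs sum to at most $n$. Lemma 2 in Section A.2 therefore gives, for each of the finitely many plans,

$$\sum_{r<N}d_m(Z_r)\le n+o(n)\qquad\text{a.s.}$$

Average over $m$ and use (5). The trials start at distinct times, so

$$\Delta:=\limsup_n\frac1n\sum_{r\le N}p(Z_r)\le\frac1L+\limsup_n\frac1n\sum_{j=1}^ne(S_j)\qquad\text{a.s.}$$

By (4), $E\Delta\le1/L+\epsilon$. The variable $\Delta$ depends on neither $L$ nor $\epsilon$, so $\Delta=0$ a.s. Finally, for every integer $a\ge1$,

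$$N\le a\sum_{r\le N}p(Z_r)+\sum_{j=1}^n1\{p(S_j)<1/a\}.$$

Thus $\limsup N/n\le\operatorname{fr}(\{p<1/a\})$ a.s. By (3) these sets decrease to $\emptyset$, and Assumption A completes the proof. □

PROPOSITION 2. *Suppose Assumptions A and B hold and $(b,M)$ is sustainable. Then under $\delta^*$,*

$$\liminf_n\bar Y_n\ge b-\kappa/M\qquad\text{a.s.}$$

PROOF. Put $b'=b-\kappa/M$, and let $E_s$ denote expectation under $\delta_{b,M}$ started at $s$. If a period of stage $k$ starts at $s$ and uses $\delta_{b,M}$, its mean payoff is

$$h_k(s)=\frac1{k^2}\sum_{t=1}^kE_s\sum_{j=1}^t[Y_j]_{c_k}.$$

When $c_k\ge M$, we have $[y]_{c_k}\ge[y]_M-y^2/M$. By Proposition 1, Fatou's lemma and Lemma 1 in Section A.1,

$$\liminf_t\frac1tE_s\sum_{j=1}^t\big([Y_j]_M-Y_j^2/M\big)\ge b'$$

for $\mu$-almost every $s$. For these $s$, it follows that $\liminf_kh_k(s)\ge b'/2$.

Fix $\epsilon>0$ and define

$$B_l=\{s:\ h_k(s)<b'/2-\epsilon\text{ for some }k\ge l\}.$$

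These sets decrease to a $\mu$-null set, which by (1) is a.s. never visited. Removing that set and applying Assumption A gives

$$\operatorname{fr}(B_l)\to0\qquad\text{a.s. under }\delta^*. \tag{6}$$

Lemma 1 also gives $E_s|Y_j|\le\sqrt\kappa+\gamma^{(j-1)/2}\sqrt{w(s)}$ for every $s$. Put $A=|b'|/2+\sqrt\kappa$. Considering $s\in B_l$ and $s\notin B_l$ separately, we obtain for $k\ge l$

$$kh_k(s)\ge k(b'/2-\epsilon)-Ak\,1\{s\in B_l\}-\frac{\sqrt{w(s)}}{1-\sqrt\gamma}. \tag{7}$$

The finitely many pulls of Step 1 do not affect the conclusion, so we count time from the end of that step. Let $Z_r$ now denote the state at the start of period $r$. Let $\mathcal R_k$ be the set of the $k^3$ periods of stage $k$, and $n_\ell$ the number of pulls in the first $\ell$ stages. Let $\tilde Y_j$ be $Y_j$ clipped at the level $c_k$ of its stage. By Lemma 4 in Section A.4, $n_\ell\sim\sum_{k\le\ell}k^4/2$ a.s. Lemma 2 then gives

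$$\sum_{j\le n_\ell}\tilde Y_j\ge\sum_{k\le\ell}\sum_{r\in\mathcal R_k}kh_k(Z_r)-o(n_\ell)\qquad\text{a.s.} \tag{8}$$

The first $\ell$ stages contain $O(\ell^4)$ periods. By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_{k\le\ell}\sum_{r\in\mathcal R_k}\sqrt{w(Z_r)}\le\Big(O(\ell^4)\sum_{j\le n_\ell}w(S_j)\Big)^{1/2}=o(n_\ell)\qquad\text{a.s.}$$

Insert (7) into (8), and use Lemma 4 to count the periods that start in $B_l$. For every $\theta\in(0,1)$,

$$\liminf_\ell\frac1{n_\ell}\sum_{j\le n_\ell}\tilde Y_j\ge b'-2\epsilon-A\Big(2\theta+\frac{\operatorname{fr}(B_l)}\theta\Big)\qquad\text{a.s.}$$

Let $l\to\infty$, using (6), and then let $\theta$ and $\epsilon$ tend to zero along sequences. The lower limit is at least $b'$.

The sum of $|\tilde Y_j|$ over stage $\ell+1$ is at most $(\ell+1)^{17/4}=o(n_\ell)$, so the same bound holds along all $n$. Finally, for each fixed $M'$ we eventually have $|Y_j-\tilde Y_j|\le(|Y_j|-M')^+$. By Lemma 1, the averages of $|Y_j-\tilde Y_j|$ tend to zero a.s. This proves the proposition. □

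PROOF OF THEOREM 1. (i) Suppose first that $\mathcal G=\mathcal S$. Fix $M$ and a rational $b<v-\kappa/M$. Start $\rho$ at any state $s$. By Lemma 1, on the event $\{\liminf\bar Y_n>v\}$ the partial sums of $[Y_j]_M-b$ a.s. tend to $+\infty$, and so are bounded below. This event has positive probability, and $C$ is independent and unbounded. Hence (3) holds with $\rho_L=\rho$ for all $L$. Proposition 2 gives $\liminf\bar Y_n\ge b-\kappa/M$ a.s. under $\delta^*$. Let $b\uparrow v-\kappa/M$ and then $M\to\infty$.

For general $\mathcal G$, modify the system by sending it to a new absorbing state $\partial$ as soon as its state lies outside $\mathcal G$. At $\partial$ the covariate is fixed and every arm pays $v+1$. Under any rule, the two systems can be coupled to agree until the first exit from $\mathcal G$.

The modified system satisfies Assumption A. Indeed, without an exit its path is the original one, and after an exit it stays at a single point, which lies outside $B_k$ for large $k$. It satisfies Assumption B with $w(\partial)=1+(v+1)^2$ and a larger $K$. From each of its states, $\rho$ attains $\liminf\bar Y_n>v$ with positive probability, since an exit guarantees that event. By the first case, $\delta^*$ attains $\liminf\bar Y_n\ge v$ a.s. in the modified system. On the event of no exit the rewards in the two systems coincide, which proves (i).

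(ii) By Lemma 1, the constant $V$ in (2) is finite. Let $v<V$. There is a rule $\rho_0$ for which the set

$$B=\{s:\ P_s^{\rho_0}(\liminf\bar Y_n>v)>0\}$$

has $\nu(B)>0$. Let $\rho$ use random play for $\tau-1$ pulls and then start $\rho_0$. By Assumption C, the set $\mathcal G$ associated with $\rho$ has $\mu(\mathcal G)=1$. By (1), $\delta^*$ a.s. never leaves it. Part (i) gives $\liminf\bar Y_n\ge v$ a.s., and we let $v\uparrow V$. The inequality $\liminf\bar Y_n\le V$ a.s. holds for every rule by (2). □

## 6. Allocation with transition densities

Theorem 1 compares lower limits, and Assumption A refers to all rules. For systems with transition densities we can verify that assumption directly and obtain a stronger conclusion.

ASSUMPTION 1. There is a probability measure $\lambda$ on $\mathcal S$ such that

$$Q(s,i;dy,ds')=Q_0(s,i;dy)\,q(s,i,y,s')\,\lambda(ds'),$$

where $Q_0$ is a probability kernel and $q$ is measurable and is a probability density in $s'$.

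ASSUMPTION 2. Assumption B holds, and for each $a$ there is $\bar c(a)<\infty$ such that $q(s,i,y,s')\le\bar c(a)$ whenever $w(s)\le a$.

ASSUMPTION 3. From every state, random play visits each set of positive $\lambda$-measure with positive probability.

Let $V_n=\sup_\rho E^\rho\sum_{j\le n}Y_j$ be the best expected total for a player who knows both the system and the horizon $n$.

THEOREM 2. *Under Assumptions 1–3, $V_n/n\to V$, and every rule satisfies $\limsup_n\bar Y_n\le V$ a.s. Under $\delta^*$, $\bar Y_n\to V$ almost surely and in mean. In particular, the expected regret of $\delta^*$ against $V_n$ is $o(n)$, and if $V\ne0$, then*

$$\frac{\sum_{j=1}^nY_j}{V_n}\to1\qquad\text{a.s.}$$

REMARK 3. The assumptions hold in Example 4.1, with $\lambda$ the average of the $P_e$ and $w$ constant. They hold in Example 4.2, with $\lambda=N(0,2I)$ and $w$ a large multiple of $1+\|s\|^u$ for a large $u$. They also hold for every finite system whose states communicate and whose rewards have bounded second moments. For finite partially observed systems, the existence of an almost sure value is known [Venel and Ziliotto (2016)].

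REMARK 4. Yang and Zhu (2002) also ask about geometric discounting. By Abel summation, $(1-\beta)\sum_j\beta^{j-1}Y_j\to V$ a.s. and in mean under $\delta^*$ as $\beta\uparrow1$. Under any rule, the expectation of this quantity is at most $(1-\beta)^2\sum_n\beta^{n-1}V_n$, which also tends to $V$. Thus $\delta^*$ is asymptotically optimal without being told $\beta$.

PROOF OF THEOREM 2. Under any rule, the conditional probability that $S_{j+1}\in B$, given the past through $S_j$, is at most $\bar c(a)\lambda(B)+w(S_j)/a$. The strong law for martingale differences and Lemma 1 give

$$\operatorname{fr}(B)\le\bar c(a)\lambda(B)+\kappa/a\qquad\text{a.s.}$$

Taking $B=B_k\downarrow\emptyset$ and then $a\to\infty$ verifies Assumption A.

Fix a target $(b,M)$ and put $\Gamma=M+|b|$. Define

$$E_{t,L}=\Big\{\sum_{j=t}^{t'}([Y_j]_M-b)\ge0\text{ for all }t\le t'<t+L\Big\},\qquad\alpha_L=\sup_\rho\int P_s^\rho(E_{1,L})\,\lambda(ds).$$

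The sequence $\alpha_L$ is nonincreasing. We show that a positive limit makes the target sustainable, while a zero limit makes it an upper bound.

*Case 1: $\lim\alpha_L>0$.* There are $\alpha>0$ and rules $\rho_L'$ such that the functions $\phi_L(s)=P_s^{\rho_L'}(E_{1,L})$ satisfy $\int\phi_L\,d\lambda\ge2\alpha$. Hence $\lambda(\phi_L\ge\alpha)\ge\alpha$. Let $\rho_L$ use random play for $\tau-1$ pulls and then start $\rho_L'$. For fixed $s$, define a finite measure

$$\sigma_s(B)=\sum_{t\ge1}2^{-t}\,P(C\ge t\Gamma)\,P_s(S_t\in B),$$

where the last probability refers to random play. If $\tau=t$, $C\ge t\Gamma$ and $E_{t,L}$ occurs, then $\rho_L$ survives $L$ pulls. Therefore

$$P_s^{\rho_L}(\text{survive }L\text{ pulls})\ge\int\phi_L\,d\sigma_s\ge\alpha\,\sigma_s(\phi_L\ge\alpha).$$

Assumption 3 gives $\lambda\ll\sigma_s$. Sets of $\lambda$-measure at least $\alpha$ thus have $\sigma_s$-measure bounded away from zero, and (3) follows. By Proposition 2,

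$$\liminf\bar Y_n\ge b-\kappa/M\qquad\text{a.s. under }\delta^*. \tag{9}$$

*Case 2: $\alpha_L\to0$.* We use a covering argument of the kind found in Katznelson and Weiss (1982). Start at $t=1$ and continue while $t\le n-L+1$. If $E_{t,L}$ fails, pass over a block that starts at $t$, has length at most $L$ and has a negative sum. If it holds, pass over the single term at $t$, which is at most $\Gamma$. Fewer than $L$ terms remain at the end. Thus, on every path,

$$\sum_{j=1}^n([Y_j]_M-b)\le\Gamma\Big(L+\sum_{t=1}^n1_{E_{t,L}}\Big). \tag{10}$$

Consider any rule, and for $t\ge2$ let $\mathcal H_t=\sigma(U,S_1,Y_1,\dots,S_{t-1},Y_{t-1})$. Given $\mathcal H_t$, the decisions from time $t$ onward form a rule, and $S_t$ has density $q(S_{t-1},I_{t-1},Y_{t-1},\cdot)$. Hence

$$P(E_{t,L}\mid\mathcal H_t)\le\bar c(a)\alpha_L+w(S_{t-1})/a. \tag{11}$$

Since $E_{t,L}\in\mathcal H_{t+L}$, the variables $1_{E_{t,L}}-P(E_{t,L}\mid\mathcal H_t)$ are bounded martingale differences along each residue class of $t$ modulo $L$. Their averages tend to zero a.s. From (10), (11) and Lemma 1,

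$$\limsup_n\bar Y_n\le b+\frac\kappa M+\Gamma\Big(\bar c(a)\alpha_L+\frac\kappa a\Big)\qquad\text{a.s.}$$

Taking expectations in (10) and (11) gives the same bound for $\limsup V_n/n$, because the moment bound in Lemma 1 is uniform over rules. Let $L\to\infty$ and then $a\to\infty$. We obtain

$$\limsup\bar Y_n\le b+\kappa/M\ \text{ a.s. under every rule},\qquad\limsup V_n/n\le b+\kappa/M. \tag{12}$$

Case 1 applies when $b\le-M$, and Case 2 when $b>M$. Let $b_M$ be the supremum of the rational $b$ in Case 1. By (9) and (12), under $\delta^*$,

$$b_M-\kappa/M\le\liminf\bar Y_n\le\limsup\bar Y_n\le b_M+\kappa/M\qquad\text{a.s.}$$

for every $M$. Hence $b_M$ converges, and $\bar Y_n$ converges a.s. to the same constant. By (12) this constant bounds $\limsup\bar Y_n$ under every rule, so it equals $V$. It also bounds $\limsup V_n/n$. Finally, $\bar Y_n$ is bounded in $L_2$ by Lemma 1, so its convergence under $\delta^*$ holds in mean. This gives $\liminf V_n/n\ge V$ and finishes the proof. □

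## 7. Allocation with discrete observations

Assumption C asks that the initial states can be reached again. When the observations are discrete, it can be replaced by an exact condition on rewards.

Suppose the covariates and rewards take values in countable sets. Consider a history $h=(x_1,i_1,y_1,\dots,x_t,i_t,y_t)$, $t\ge0$, of positive probability under random play. Let $\nu_h$ be the conditional law of $S_{t+1}$ given $h$. Call a level $v$ *recoverable* if, for every such $h$ and every $\epsilon>0$, some rule started from $\nu_h$ attains $\liminf\bar Y_n\ge v-\epsilon$ a.s. This is a version for lower limits of the recoverability of Ryabko and Hutter (2008). It places no bound on the time needed to recover.

THEOREM 3. *Suppose Assumptions A and B hold and the observations are discrete. Then $\delta^*$ attains $\liminf_n\bar Y_n\ge v$ a.s. if and only if $v$ is recoverable. In particular, $\delta^*$ is strongly consistent if and only if $V$ is recoverable.*

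PROOF. Suppose $v$ is recoverable. Fix $\epsilon>0$ and choose a rule $\rho_h$ as in the definition for each of the countably many histories. Let $\rho$ select one of these rules at random, giving each positive probability, and follow it. For $\nu_h$-almost every $s$, the rule $\rho_h$ attains $v-\epsilon$ from $s$ with probability one. The measure $\mu$ is a countable mixture of the $\nu_h$. Therefore

$$P_s^\rho(\liminf\bar Y_n>v-2\epsilon)>0\qquad\text{for }\mu\text{-almost every }s.$$

Theorem 1(i) and (1) show that $\delta^*$ attains $v-2\epsilon$ a.s. Let $\epsilon\to0$.

Conversely, suppose $\delta^*$ attains $v$ a.s. With positive probability, Step 1 produces exactly the history $h$, and the next state then has law $\nu_h$. The rule formed by Steps 2–5 must therefore attain $v$ a.s. from $\nu_h$. □

Within the stable systems, then, the cardinality of a class is no obstacle to learning. One rule serves all systems whose optimal level is recoverable.

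Assumption A cannot be dropped from Theorems 1 and 3, and it is not enough to impose it on an optimal rule alone. Take two arms and an observed countable state space, consisting of a home state and a sequence of locks. At home, arm 1 pays 1 and stays, while arm 2 leads to the first lock. All other rewards are zero. In lock $k$ the player makes $k+1$ pulls, which the state records. If they spell a secret word, the system goes home; otherwise it moves to lock $k+1$. Play starts at the first lock.

Assumptions B and C hold. From any state an informed player reaches home in finitely many pulls and stays there, so $V=1$ is recoverable. Now draw the secret words independently and uniformly. A fixed rule ever reaches home with probability at most $\sum_{k\ge1}2^{-k-1}=1/2$. Hence for every rule there is a choice of words for which it earns nothing with probability at least $1/2$.

## 8. Conclusions

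Strong consistency of randomized allocation extends to problems in which the arms control a hidden state. In a stable system without traps, knowledge of the model does not increase the attainable lower long-run average reward. Under the density conditions of Section 6, it does not increase the upper average or the limiting finite-horizon value either. The same rule works in all these systems and uses none of the constants in the assumptions.

The results are asymptotic. We give no rate of convergence, and enumerating all plans is not a practical algorithm. It would be useful to obtain finite-time bounds when the plans come from a structured class. Assumption A is sufficient and cannot simply be omitted, but it is not necessary for each individual system. Theorem 3 therefore addresses the question of Ryabko and Hutter (2008) only within the stable systems. Determining which unstable systems can be learned remains open.

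## APPENDIX

### A.1. Moment bounds

LEMMA 1. *Under Assumption B, for every rule and every $s$,*

$$E_sY_j^2\le E_sw(S_j)\le\gamma^{j-1}w(s)+\kappa .$$

*Moreover, starting from $\nu$ or from any fixed state, for every $M>0$,*

$$\limsup_n\frac1n\sum_{j=1}^nw(S_j)\le\kappa,\qquad\limsup_n\frac1n\sum_{j=1}^n(|Y_j|-M)^+\le\frac\kappa M\qquad\text{a.s.}$$

PROOF. By Jensen's inequality, the conditional mean of $w(S_{j+1})$ given the past through $(S_j,I_j)$ is at most $\gamma w(S_j)+K$. Iteration gives the first assertion.

Iterating Assumption B shows that $\sup_jEw(S_j)^2<\infty$. The strong law for $L_2$-bounded martingale differences then yields

$$\sum_{j\le n}w(S_{j+1})\le\gamma\sum_{j\le n}w(S_j)+Kn+o(n)\qquad\text{a.s.}$$

Rearranging proves the bound on the averages of $w$. The variables $(|Y_j|-M)^+$ are bounded in $L_2$. Their conditional means are at most $w(S_j)/M$, since $(|y|-M)^+\le y^2/M$. The same strong law gives the last assertion. □

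### A.2. A performance bound for the selector

Let $\mathcal F_{r-1}$ contain everything that has occurred before the draw in round $r$, including the hidden states. Let $J_r$ and $G_r$ be the index and payoff in that round. For $m\le k$, let $g_{r,m}$ be the conditional mean of $G_r$ given $\mathcal F_{r-1}$ and $J_r=m$. Put $g_{r,m}=0$ for $m>k$. Let $\mathcal R_k$ be the set of rounds in stage $k$.

LEMMA 2. *For each $m$, almost surely,*

$$\limsup_k\frac1{k^3}\sum_{r\in\mathcal R_k}(g_{r,m}-G_r)\le0\qquad\text{and}\qquad\limsup_N\frac1N\sum_{r\le N}(g_{r,m}-G_r)\le0.$$

PROOF. Consider one run in a stage $k\ge\max(m,2)$. Put

$$z_r=\frac{c_k-G_r}{2c_k}\in[0,1],\qquad\hat z_{r,i}=\frac{z_r1\{J_r=i\}}{p_{r,i}}.$$

The exponential weights inequality for nonnegative losses [see Bubeck and Cesa-Bianchi (2012), proof of Theorem 3.1] states that

$$\sum_rz_r-\sum_r\hat z_{r,m}\le\frac{\log k}{\eta_k}+\frac{\eta_k}2\sum_r\sum_{i\le k}p_{r,i}\hat z_{r,i}^2 .$$

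Given $\mathcal F_{r-1}$, the inner sum on the right has mean at most $k$, and $\hat z_{r,m}$ has mean $(c_k-g_{r,m})/(2c_k)$. So, given the past at the start of the run, the sum of $g_{r,m}-G_r$ over the run has mean at most $2c_k(2k^3\log k)^{1/2}$. Its absolute value is at most $2k^{9/4}$.

Over the $k$ runs of the stage, these bounds on the means add up to $o(k^3)$. By Azuma's inequality, the stage sum exceeds their total by $\epsilon k^3$ with probability at most $\exp(-\epsilon^2k^{1/2}/32)$. The Borel–Cantelli lemma gives the first assertion. The second follows by summing over stages, since an incomplete stage $k$ contributes $O(k^{13/4})$ while $N$ is of order $k^4$. □

### A.3. Approximating a rule by plans

The next lemma adapts an approximation argument of Hanneke (2021). Let $(S_j)$ be a random sequence of states such that $\operatorname{fr}(B_k)\to0$ a.s. whenever $B_k\downarrow\emptyset$. For bounded measurable $\phi\ge0$, put

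$$\|\phi\|=E\limsup_n\frac1n\sum_{j=1}^n\phi(S_j).$$

The rule $\rho$ below need not be the rule that generated this sequence.

LEMMA 3. *For every rule $\rho$, integer $L$ and $\epsilon>0$, there are a finite mixture $\rho'$ of plans of length $L$ and a measurable $e:\mathcal S\to[0,1]$ with $\|e\|\le\epsilon$ such that, for every $s$ and every measurable $\Phi:R^L\to[0,1]$,*

$$E_s^{\rho'}\Phi(Y_1,\dots,Y_L)\ge E_s^\rho\Phi(Y_1,\dots,Y_L)-e(s).$$

PROOF. The functional $\|\cdot\|$ is monotone and subadditive. If $1\ge\phi_k\downarrow0$ pointwise, then for every $\theta>0$,

$$\|\phi_k\|\le\theta+E\operatorname{fr}(\{\phi_k>\theta\})\to\theta.$$

Thus $\|\phi_k\|\to0$.

For $t\le L$, let $H_t=(U,X_1,Y_1,\dots,X_t)$. For Borel sets $F$, define

$$\psi_t(F)=\big\|\,s\mapsto P_s^\rho(H_t\in F)\,\big\|.$$

This set function is monotone and subadditive, and $\psi_t(F_k)\to0$ when $F_k\downarrow\emptyset$. Consider the sets $F$ for which $\psi_t(F\triangle F')$ can be made arbitrarily small with $F'$ in the algebra generated by rational rectangles. They include that algebra, and they are closed under complements, finite unions and increasing countable unions. Hence they include all Borel sets.

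Let $\rho_{(t)}$ be the $t$th decision function of $\rho$. Choose a finite set of arms for which the $\psi_t$-size of the set where $\rho_{(t)}$ takes any other value is small. Approximate the corresponding finitely many level sets as above, make the approximations disjoint, and use a fixed arm elsewhere. This yields a simple function $\rho'_{(t)}$ with

$$\psi_t(\{\rho_{(t)}\ne\rho'_{(t)}\})\le\epsilon/L.$$

Set

$$e(s)=P_s^\rho\big(\rho_{(t)}(H_t)\ne\rho'_{(t)}(H_t)\text{ for some }t\le L\big).$$

Then $\|e\|\le\epsilon$. The rules $\rho$ and $\rho'$ can be coupled to agree until their decisions first differ, which gives the stated inequality. The functions $\rho'_{(t)}$ depend on $U$ only through a finite partition of $[0,1]$. On each cell they define a plan, so $\rho'$ is a finite mixture of plans. □

### A.4. The states at which periods begin

We use the notation $Z_r$, $\mathcal R_k$ and $n_\ell$ from the proof of Proposition 2.

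LEMMA 4. *Under $\delta^*$, $n_\ell\sim\sum_{k\le\ell}k^4/2$ a.s. For every measurable $B$ and every $\theta\in(0,1)$,*

$$\limsup_\ell\frac1{n_\ell}\sum_{k\le\ell}\sum_{r\in\mathcal R_k}k\,1\{Z_r\in B\}\le2\theta+\frac{\operatorname{fr}(B)}\theta\qquad\text{a.s.}$$

PROOF. The length of stage $k$ is a sum of $k^3$ independent uniform variables on $\{1,\dots,k\}$. By Hoeffding's inequality and the Borel–Cantelli lemma, it is $(1+o(1))k^4/2$ a.s. This proves the first assertion.

For $r\in\mathcal R_k$, condition on $\mathcal F_{r-1}$ and $J_r$. Let $\beta_t$ be the probability that a fresh copy of $\delta^{(J_r)}$, started at $Z_r$, leaves the system in $B$ after $t$ pulls. Let $W_r$ count the pulls of period $r$ after which the state is in $B$. The duration is uniform and independent of the copy, so conditionally

$$k\,P(Z_{r+1}\in B)=\sum_{t=1}^k\beta_t,\qquad EW_r=\sum_{t=1}^k\frac{k-t+1}k\,\beta_t .$$

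At most $\theta k$ indices have $(k-t+1)/k<\theta$. Therefore the variables

$$k\,1\{Z_{r+1}\in B\}-\theta k-W_r/\theta$$

have nonpositive conditional means. Their absolute values are at most $2k/\theta$. By Azuma's inequality and the Borel–Cantelli lemma, their sum over $\mathcal R_k$ is at most $o(k^4)$ a.s. Replacing $Z_{r+1}$ by $Z_r$ changes this sum by at most $k$.

Now sum over $k\le\ell$. The $W_r$ add up to at most $\sum_{j\le n_\ell+1}1\{S_j\in B\}$, and $\sum_{k\le\ell}\theta k^4\sim2\theta n_\ell$. Dividing by $n_\ell$ gives the result. □
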